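# A short proof of the weak convergence of the implicit midpoint rule in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu proved that the implicit midpoint rule for a nonexpansive self-mapping of a closed convex subset of a Hilbert space converges weakly to a fixed point, provided one exists and the parameters $t_n\in(0,1)$ satisfy $\sum t_n(1-t_n)=\infty$. We give a short, self-contained proof, based on measuring the residual at the midpoint. It needs only $t_n\in[0,1]$ and $\sum t_n=\infty$.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 65J15.

*Key words and phrases.* Implicit midpoint rule, nonexpansive mapping, asymptotic regularity, weak convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T:C\to C$ is nonexpansive, meaning that $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. The set of its fixed points is written $\mathrm{Fix}(T)$. The classical way to approximate a fixed point is the Krasnoselskii–Mann (KM) iteration

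$$x_{n+1}=(1-t_n)x_n+t_nTx_n,\qquad t_n\in[0,1].$$

If $\mathrm{Fix}(T)\ne\emptyset$, it converges weakly to a fixed point whenever

$$\sum_{n=0}^\infty t_n(1-t_n)=\infty; \tag{1.1}$$

see [6] or [2, Chapter 5].

Alghamdi, Alghamdi, Shahzad and Xu [1] proposed evaluating $T$ halfway between consecutive iterates. Their *implicit midpoint rule* (IMR) starts from any $x_0\in C$ and sets

$$x_{n+1}=(1-t_n)x_n+t_nT\Big(\frac{x_n+x_{n+1}}2\Big),\qquad n\ge0. \tag{1.2}$$

For $t_n\in[0,1]$ the right side, as a function of $x_{n+1}$, maps $C$ into itself with Lipschitz constant at most $1/2$. Hence (1.2) determines a unique $x_{n+1}\in C$.

Weak convergence was obtained in [1] when $t_n\in(0,1)$ and $\liminf t_n>0$. Later work treats ergodic averages [8] and extensions to hyperbolic spaces [4]. Xu showed that the KM condition suffices for IMR as well.

**Theorem 1.1** (Xu [7, Theorem 1.4]). *If $\mathrm{Fix}(T)\ne\emptyset$ and $\{t_n\}\subset(0,1)$ satisfies (1.1), then the iterates (1.2) converge weakly to a point of $\mathrm{Fix}(T)$.*

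Xu's proof is the simplest earlier one known to us. With $y_n=(x_n+x_{n+1})/2$, it reaches $\|x_n-Tx_n\|\to0$ through three separate estimates.

- A lemma quoted from [1] shows that distances to fixed points do not increase and that $\sum t_n(1-t_n)\|x_n-Ty_n\|^2<\infty$.
- The residual $\|x_n-Tx_n\|$ is shown not to increase, by solving an implicit inequality for the step length and substituting the result into another chain of inequalities [7, Lemma 2.2].
- A further implicit inequality compares $\|x_n-Tx_n\|$ with $\|x_n-Ty_n\|$ [7, Lemma 2.3].

We work instead with the residual at the midpoint, $\|y_n-Ty_n\|$. Because $x_n,y_n,x_{n+1},Ty_n$ lie in this order on a segment, this number lies between the residuals at $x_{n+1}$ and $x_n$. That observation replaces both the second and the third estimate. A difference of two squares replaces the first, and no factor $1-t_n$ appears. We thus obtain the following statement, which contains Theorem 1.1 since $t_n\ge t_n(1-t_n)$.

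**Theorem 1.2.** *If $\mathrm{Fix}(T)\ne\emptyset$ and $\{t_n\}\subset[0,1]$ satisfies $\sum_{n=0}^\infty t_n=\infty$, then the iterates (1.2) converge weakly to a point of $\mathrm{Fix}(T)$.*

The ingredients have well-known sources. Burkardt and Trenchea [3] treat a midpoint step for a differential equation as a backward Euler half step followed by a forward one, and our difference of squares is the usual energy identity of that setting. The two halves of (2.2) below are the standard facts that neither a KM step nor a resolvent step increases the residual; compare [2, Chapters 5 and 23]. The passage from vanishing residuals to weak convergence is Opial's argument [5], which we write out in full. Our contribution is to combine these facts at $y_n$, which makes the auxiliary estimates of [1, 7] unnecessary.

## 2. Proof of main result

Assume the hypotheses of Theorem 1.2. Put $y_n=(x_n+x_{n+1})/2$, and write $r(x)=\|x-Tx\|$ for $x\in C$.

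### 2.1. Properties of IMR (1.2)

By (1.2), the points $x_n,\ y_n,\ x_{n+1},\ Ty_n$ lie on the segment from $x_n$ to $Ty_n$, at the fractions $0\le t_n/2\le t_n\le1$ of its length. In particular,

$$x_n-x_{n+1}=s_n(y_n-Ty_n),\qquad s_n:=\frac{t_n}{1-t_n/2}\ge t_n. \tag{2.1}$$

**Lemma 2.1.** *For every $n\ge0$ and $p\in\mathrm{Fix}(T)$,*

(i) $r(x_{n+1})\le r(y_n)\le r(x_n)$;

(ii) $\|x_n-p\|^2-\|x_{n+1}-p\|^2\ge t_n\,r(y_n)^2$.

*Proof.* For (i), we have

$$r(x_{n+1})\le\|x_{n+1}-Ty_n\|+\|y_n-x_{n+1}\|=r(y_n)=\|x_n-Ty_n\|-\|x_n-y_n\|\le r(x_n). \tag{2.2}$$

The equalities express the order of the four points on the segment. Each inequality is the triangle inequality followed by the nonexpansiveness of $T$.

For (ii), factor the difference of squares, then use (2.1) and $\|Ty_n-p\|\le\|y_n-p\|$:

$$\begin{aligned}
\|x_n-p\|^2-\|x_{n+1}-p\|^2&=2s_n\langle y_n-Ty_n,\;y_n-p\rangle\\
&=s_n\big(r(y_n)^2+\|y_n-p\|^2-\|Ty_n-p\|^2\big)\ge t_n\,r(y_n)^2.\qquad\square
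\end{aligned}$$

### 2.2. Proof of Theorem 1.2

Let $p\in\mathrm{Fix}(T)$. By (i), $r(x_n)\le r(y_k)$ for $k<n$. Summing (ii) therefore gives

$$r(x_n)^2\sum_{k<n}t_k\le\|x_0-p\|^2, \tag{2.3}$$

so $r(x_n)\to0$. By (ii) again, $\{x_n\}$ is bounded and $\ell(p):=\lim_n\|x_n-p\|^2$ exists for every $p\in\mathrm{Fix}(T)$.

Suppose a subsequence $\{x_{n_j}\}$ converges weakly to $z$. Then $z\in C$, since $C$ is closed and convex, and for every $v\in H$,

$$\|x_{n_j}-v\|^2-\|x_{n_j}-z\|^2=\|z-v\|^2+2\langle x_{n_j}-z,\,z-v\rangle\longrightarrow\|z-v\|^2. \tag{2.4}$$

For $v=Tz$ this limit is at most $0$, because $\|x_n-Tz\|\le r(x_n)+\|x_n-z\|$. Hence every weak cluster point of $\{x_n\}$ is a fixed point.

If $z$ and $v$ are both weak cluster points, (2.4) gives $\ell(v)-\ell(z)=\|z-v\|^2$. Exchanging $z$ and $v$ and adding shows that $z=v$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and so it converges weakly to that fixed point. $\square$

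## 3. Concluding remarks

(1) The condition $\sum t_n=\infty$ cannot be weakened. For $C=H=\mathbb R$, $Tx=x/2$ and $x_0=1$, the iterates are

$$x_n=\prod_{k<n}\Big(1-\frac{2t_k}{4-t_k}\Big).$$

If $\{t_n\}\subset[0,1]$ is summable, they have a positive limit, whereas $\mathrm{Fix}(T)=\{0\}$.

(2) Inequality (2.3) is an explicit rate for the residual. For example, the choice $t_n\equiv1$, which violates (1.1), gives $\|x_n-Tx_n\|\le\operatorname{dist}(x_0,\mathrm{Fix}(T))/\sqrt n$ for $n\ge1$.

(3) Question (4) in [7, Section 3] asks what happens if $T$ is evaluated at $y_n=\lambda x_n+(1-\lambda)x_{n+1}$ for a fixed $\lambda\in(0,1)$. Theorem 1.2 holds for this rule too. The four points keep their order, so (2.2) is unchanged, and (2.1) holds with $s_n=t_n/(1-(1-\lambda)t_n)$. Since $x_n+x_{n+1}=2y_n+(1-2\lambda)(x_n-x_{n+1})$, the computation for (ii) now gives

$$\begin{aligned}
\|x_n-p\|^2-\|x_{n+1}-p\|^2&\ge\big(s_n+(1-2\lambda)s_n^2\big)\,r(y_n)^2\\
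&=\frac{t_n(1-\lambda t_n)}{(1-(1-\lambda)t_n)^2}\,r(y_n)^2\ge(1-\lambda)\,t_n\,r(y_n)^2.
\end{aligned}$$

Section 2.2 then applies, with an extra factor $1-\lambda$ on the left of (2.3).
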